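# Probabilistic $\mathcal H_\infty$ performance guarantees for interconnected linear systems from noisy data without a union bound over the subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-based performance certificates for interconnected systems are robust LMIs over one uncertainty set per subsystem. For random noise they are justified by requiring all $L$ sets to contain the true subsystems, which makes the sets grow with $L$. We show that this requirement can be dropped. Consider one trajectory with bounded, conditionally zero-mean noise, arbitrarily dependent across subsystems. For instrumental-variable sets of prescribed shape, the normalized radius $\sqrt{2\log(2/\delta)}$ plus a computable bias term keeps the probability of a false $\mathcal H_\infty$ certificate below $\delta$ for every $L$. If the noise is independent across subsystems and of the regressors, least-squares sets can be used. Radius $\sqrt3+\sqrt{2\log(1/\delta)}$ then suffices for white Gaussian noise, whatever the subsystem dimensions, and $2\sqrt5\,\delta^{-1/q}$ suffices under a moment bound of order $q\ge2$. The proofs rest on a dimension-free semiconcavity property of the complex structured singular value with non-repeated full blocks. The guarantees extend to distributed controllers designed from separate data. They can fail for controllers designed from the same data, and for exact tests over real parameters.

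## I. Introduction

Power grids, buildings and process plants consist of many subsystems for which measurements are easier to obtain than models. A data-based method for such a network has to scale in its guarantee as well as in its computations. The guarantee concerns the whole network, and it is usually obtained by requiring that no noise bound is violated at any subsystem.

For a single system, quadratic noise bounds lead to LMIs for controller design [2] and for dissipativity [3]. Steentjes, Lazar and Van den Hof [1] carried this approach over to networks of $L$ subsystems. Each subsystem forms a matrix ellipsoid from local data. Coupled LMIs, with one multiplier per subsystem, then prove $\mathcal H_\infty$ performance for all networks built from these ellipsoids. The same authors proposed bounds on the cross-covariance between the noise and an instrument, and developed them in [4].

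For random noise, the standard argument is *coverage*: the uncertainty set is made large enough to contain the true system with probability $1-\delta$. This argument is used in identification for robust control [5], in learning-based control [6], [7], in its distributed version [8] and in finite-sample tests [9]. In a network, all $L$ sets must contain the truth at once. For Gaussian noise this needs a squared radius of order at least $\nu+\log L$, where $\nu$ is the number of regressors of a subsystem. Under a moment bound of order $q$ it needs a radius of order $L^{1/q}$. The number of samples that gives sets of a prescribed size is proportional to the squared radius, so every subsystem pays for the size of the network.

Valid tests without coverage are known in simpler situations. Berger's intersection-union principle [10] handles decoupled subsystems. The rank argument behind the subvector Anderson–Rubin test [11] handles one unstructured real Gaussian matrix. The closest mathematical result is due to Klartag [12]: the Euclidean distance from a standard *complex* Gaussian vector to a complex hypersurface through the origin is stochastically no larger than its distance to a complex hyperplane through the origin. That statement is false for real noise, since the distance from a real $x$ to $\{\sum_jz_j^2=0\}$ is $|x|/\sqrt2$. We know of no earlier result for coupled subsystems with real noise.

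In this paper we prove that the LMIs of [1] remain valid at radii that do not depend on $L$, although the sets can then miss the true network with probability tending to one. We obtain the following results.

- **M1.** The squared structured distance to singularity, for non-repeated complex full blocks, is semiconcave with constant one. Its Laplacian in the real directions is at most $6$ (Theorem III.1).
- **M2.** For one trajectory with bounded, conditionally zero-mean noise, and instrumental-variable sets of prescribed shape, the factor $L$ of the union bound can be deleted (Theorem IV.1).
- **M3.** For white Gaussian noise that is independent across subsystems and of the regressors, a chi-square Chernoff bound with three degrees of freedom gives a valid radius for every network (Theorem IV.2).
- **M4.** Under the same independence and only a moment bound of order $q\geq2$, the factor $L^{1/q}$ can be replaced by $2\sqrt5$ (Theorem IV.3).
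- **M5.** The guarantees hold for distributed controllers designed from separate data (Proposition V.1). Counterexamples show that neither this separation nor the robustness of the LMIs to complex perturbations can be dropped.

These results bound the probability of a false certificate. They do not assert that the LMIs are feasible, and we claim no improvement of worst-case sample complexity, cf. [13]. Example 1 gives a class of networks for which the saving in samples is unbounded.

Section II describes the setting. Section III studies the distance to singularity under noise. Sections IV and V apply this to performance analysis and to distributed control. Section VI contains two examples and Section VII concludes.

### Basic nomenclature

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The conjugate transpose is $(\cdot)^*$, and $\operatorname{col}$ denotes vertical stacking. For a tuple of matrices $X=(X_1,\dots,X_L)$ we put $\|X\|:=\max_i\|X_i\|$, and $X^{-i}$ is $X$ with block $i$ set to zero. A tuple is *in block $i$* if its other blocks vanish, and it is then identified with that block.

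## II. Preliminaries

As in [1], the network consists of subsystems
$$
x_i(k+1)=A_ix_i(k)+\sum_{j\in\mathcal N_i}A_{ij}x_j(k)+B_iu_i(k)+w_i(k)=\Theta_ip_i(k)+w_i(k) \tag{1}
$$
for $i=1,\dots,L$. Here $x_i\in\mathbb R^{n_i}$, and the regressor $p_i\in\mathbb R^{\nu_i}$ stacks $x_i$, the states of the neighbours $j\in\mathcal N_i$, and $u_i$. The graph is arbitrary. The true parameters are $\Theta_i^0$. Collecting $N$ transitions as columns gives
$$
X_i^+=\Theta_i^0\Phi_i+W_i , \tag{2}
$$
where $\Phi_i$ contains the regressors. No certificate is issued unless every $\Phi_i$ has full row rank. The least-squares estimate is $\bar\Theta_i:=X_i^+\Phi_i^\top(\Phi_i\Phi_i^\top)^{-1}$.

We use local sets
$$
\Sigma^i:=\{\Theta_i\mid \|(\Theta_i-\hat\Theta_i)\Gamma_i\|\le\sigma_it_i\}, \tag{3}
$$
with centre $\hat\Theta_i$, invertible shape matrix $\Gamma_i$, noise level $\sigma_i>0$ and radius $t_i>0$. For $\hat\Theta_i=\bar\Theta_i$ and $\Gamma_i=(\Phi_i\Phi_i^\top)^{1/2}$, this is the set $\Sigma^i_{\mathcal D}$ of [1] for the noise bound $W_iW_i^\top\le\bar W_i\bar W_i^\top+\sigma_i^2t_i^2I$, where $\bar W_i$ is the least-squares residual. The normalized error is
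$$
e_i:=\sigma_i^{-1}(\hat\Theta_i-\Theta_i^0)\Gamma_i .
$$
Coverage means that $\|e_i\|\le t_i$ for all $i$.

To treat open and closed loops together, we use the representation
$$
\begin{aligned}
\chi(k+1)&=\mathcal A\chi(k)+\mathcal Bd(k)+\sum_iJ_i\Theta_ip_i(k),\\
p_i(k)&=\Pi_i\operatorname{col}(\chi(k),d(k)),\qquad z(k)=\mathcal C\chi(k)+\mathcal Dd(k),
\end{aligned} \tag{4}
$$
in which all matrices are real and only the $\Theta_i$ are unknown. For the analysis problem of [1], take $\chi=x$, $d=u$, $z=Cx+Du$, $\mathcal A=0$ and $\mathcal B=0$, and let $J_i$ embed $x_i$ into $x$. Known coefficients and known filters also fit (4).

Let $\gamma_0$ be the $\mathcal H_\infty$ norm of $d\to z$ for the true parameters, with $\gamma_0:=\infty$ if the true state matrix is not Schur stable. The network achieves performance $\gamma$ if $\gamma_0<\gamma$.

A *certificate* for $\gamma\in(0,\infty)$ consists of $P>0$ and $\alpha_i>0$ such that
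$$
\chi_+^\top P\chi_+-\chi^\top P\chi+|z|^2-\gamma^2|d|^2+\sum_i\alpha_i\big(\sigma_i^2t_i^2|\Gamma_i^{-1}p_i|^2-|l_i|^2\big)<0 \tag{5}
$$
for all real $(\chi,d,l_1,\dots,l_L)\neq0$, where
$$
\chi_+:=\mathcal A\chi+\mathcal Bd+\sum_iJ_i(\hat\Theta_ip_i+l_i).
$$
This is an LMI. If the local conditions of [1, Proposition IV.1] are written for the sets (3) and summed over $i$, the interconnection supplies cancel and (5) results, with block-diagonal $P$. All guarantees below therefore apply to those scalable conditions.

Our object is the event of a false certificate,
$$
\mathsf{Err}:=\{\text{(5) is feasible for some }\gamma\le\gamma_0\}.
$$
Outside this event, every feasible $\gamma$ is achieved by the true network. In particular, $P$, $\alpha_i$ and $\gamma$ may be optimized using the data.

## III. Inferring robustness margins from noisy data

Let $M$ be a square complex matrix, and let $H_i$ and $F_i$ be complex matrices of matching sizes. For tuples $X$ with $X_i\in\mathbb C^{n_i\times\nu_i}$, define
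$$
M(X):=M-\sum_iH_iX_iF_i,\qquad \mathcal Z:=\{X\mid\det M(X)=0\}.
$$
Assume that $\mathcal Z$ is not empty, and define the *margin*
$$
\varrho(X):=\min\{\|\Delta\|\mid X+\Delta\in\mathcal Z\}. \tag{6}
$$
The minimum is over complex $\Delta$, also when $X$ is real. Outside $\mathcal Z$, the number $1/\varrho(X)$ is the structured singular value [14] of the block matrix $[F_iM(X)^{-1}H_j]_{i,j}$.

The margin is $1$-Lipschitz for $\|\cdot\|$. Hence $\varrho(\xi)\le\max_i\|\xi_i\|$ when $\varrho(0)=0$, and this is the estimate that coverage uses. The next theorem gives second-order information that does not involve $L$ or the block sizes.

**Theorem III.1 (Curvature of the margin).** *Every margin (6) has the following properties.*

*(i) For each $X$ there is a real-linear functional $\ell$, with $|\ell(h)|\le2\varrho(X)\|h\|$, such that*
$$
\varrho(X+h)^2\le\varrho(X)^2+\ell(h)+\max_i\|h_i\|_F^2\qquad\text{for all }h .
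$$

*(ii) For each $X$ there are $\pi_i\ge0$, with $\sum_i\pi_i\le1$, such that*
$$
\varrho(X+h)^2\le(1-\pi_i)\varrho(X)^2+\pi_i\big(\varrho(X)+\|h\|\big)^2\qquad\text{for all }h\text{ in block }i .
$$

*(iii) On the space of real tuples, the Laplacian of $\varrho^2$ is at most $6$ in the sense of distributions.*

*Proof:* See Appendix I. ∎

Property (i) says that $\varrho^2$ bends no more than a squared Euclidean distance, although the norm is a maximum over $L$ blocks. Property (ii) says that the influences of all blocks add up to at most one. Each property limits the margin that noise can create at a singular point.

**Proposition III.1 (Margin created by noise).** *Let $\varrho(0)=0$.*

*(a) Let $\xi=\sum_{k=0}^{N-1}h(k)$, where $h(k)$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[h(k)\mid\mathcal F_k]=0$ for a filtration $(\mathcal F_k)$. Suppose that $\max_i\|h_i(k)\|_F\le s_k$, where $s_k$ is $\mathcal F_k$-measurable and $\sum_ks_k^2\le1$. Then, for $t>0$,*
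$$
\mathbb P(\varrho(\xi)\ge t)\le2e^{-t^2/2}.
$$

*(b) If all entries of $\xi$ are independent real standard Gaussians, then for $t\ge\sqrt3$,*
$$
\mathbb P(\varrho(\xi)\ge t)\le(t^2/3)^{3/2}e^{-(t^2-3)/2}\le e^{-(t-\sqrt3)^2/2}. \tag{7}
$$
*Without the assumption $\varrho(0)=0$, one has $\mathbb E\varrho(\xi)^2\le\varrho(0)^2+3$.*

*(c) If the blocks $\xi_i$ are independent and $\mathbb E\|\xi_i\|^q\le1$ for all $i$, with $q\ge2$, then $\mathbb E\varrho(\xi)^q\le(2\sqrt5)^q$.*

*Proof:* See Appendix II. ∎

## IV. Interconnected system analysis

We return to the network. The following lemma shows that a false certificate requires the noise to create a margin at one fixed singular point.

**Lemma IV.1 (False certificates and margins).** *Let $\Gamma_i$, $\sigma_i$ and the known matrices in (4) be non-random, and let $\gamma_0>0$. There is a non-random margin $\varrho$, with $\varrho(0)=0$, that has the following property. If a tuple $\xi$ and a number $t>0$ satisfy $\|e_i-\xi_i\|\le t_i-t$ for all $i$, then $\mathsf{Err}$ implies $\varrho(\xi)>t$.*

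*Proof:* Let $A^0$ and $B^0$ be the true state and input matrices of (4), and let $G$ be its transfer matrix. If $A^0$ is not Schur stable, let $\lambda$ be an eigenvalue with $|\lambda|\ge1$ and put $\Omega=0$. Otherwise, choose $|\lambda|=1$ with $\|G(\lambda)\|=\gamma_0$, and choose $\Omega$ with $\|\Omega\|=1/\gamma_0$ such that $I-\Omega G(\lambda)$ is singular. Define
$$
M:=\begin{bmatrix}\lambda I-A^0&-B^0\\-\Omega\mathcal C&I-\Omega\mathcal D\end{bmatrix},\qquad H_i:=\begin{bmatrix}\sigma_iJ_i\\0\end{bmatrix},\qquad F_i:=\Gamma_i^{-1}\Pi_i .
$$
In both cases $M$ is singular, so $\varrho(0)=0$.

Suppose that $\varrho(\xi)\le t$. Then some $Y\in\mathcal Z$ has $\|Y_i-e_i\|\le t_i$ for all $i$. Take a nonzero vector $\operatorname{col}(\chi,d)\in\ker M(Y)$ and put $l_i:=\sigma_i(Y_i-e_i)\Gamma_i^{-1}p_i$. Then
$$
\chi_+=\lambda\chi,\qquad d=\Omega z,\qquad |l_i|\le\sigma_it_i|\Gamma_i^{-1}p_i| .
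$$
For $\gamma\le\gamma_0$, the Hermitian extension of the form in (5) is therefore nonnegative at this vector, for all $P>0$ and $\alpha_i>0$. A real negative definite form is also negative definite on complex vectors, so (5) is infeasible. ∎

If $\gamma_0=0$, then $\mathsf{Err}$ is empty and the results below are trivial.

### A. One trajectory with bounded noise

Let the data come from one trajectory, and let $\mathcal F_k$ describe the history of the whole network up to and including $x(k)$ and $u(k)$. The network may be unstable and the input may be generated by any causal feedback. Each subsystem chooses $\mathcal F_k$-measurable instruments $r_i(k)\in\mathbb R^{\nu_i}$, which form the columns of $R_i$. The matrix $\Gamma_i$ is fixed beforehand and serves as a target for $\Phi_iR_i^\top$. Define
$$
\begin{aligned}
\hat\Theta_i&:=\bar\Theta_i+(X_i^+-\bar\Theta_i\Phi_i)R_i^\top\Gamma_i^{-1},\\
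b_i&:=\sqrt N\,\big\|(\Phi_i\Phi_i^\top)^{-1/2}(\Gamma_i-\Phi_iR_i^\top)\big\| .
\end{aligned} \tag{8}
$$
Both are computed from local data. The estimator is the decorrelated estimator of Deshpande et al. [15]. If $\Phi_iR_i^\top=\Gamma_i$, then $b_i=0$ and (3) is the cross-covariance set $\{\Theta_i\mid\|(X_i^+-\Theta_i\Phi_i)R_i^\top\|\le\sigma_it_i\}$ considered in [1], [4].

**Theorem IV.1 (Performance from one trajectory).** *Suppose that $\mathbb E[w_i(k)\mid\mathcal F_k]=0$ and $|w_i(k)|\le\sigma_i$ for all $i$ and $k$. Let $\Gamma_i$ and $\sigma_i$ be non-random, and let $\sum_k\max_i|r_i(k)|^2\le1$. If the sets (3) are formed with (8) and*
$$
t_i=\sqrt{2\log(2/\delta)}+b_i ,\qquad \delta\in(0,1),
$$
*then $\mathbb P(\mathsf{Err})\le\delta$.*

*Proof:* Put $\xi_i:=\sigma_i^{-1}W_iR_i^\top$. By (2) and (8),
$$
e_i-\xi_i=\sigma_i^{-1}(\bar\Theta_i-\Theta_i^0)(\Gamma_i-\Phi_iR_i^\top).
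$$
Since $\|(\bar\Theta_i-\Theta_i^0)(\Phi_i\Phi_i^\top)^{1/2}\|\le\|W_i\|\le\sigma_i\sqrt N$, we get $\|e_i-\xi_i\|\le b_i$. The increments $h_i(k)=\sigma_i^{-1}w_i(k)r_i(k)^\top$ satisfy the assumptions of Proposition III.1(a) with $s_k=\max_i|r_i(k)|$. Lemma IV.1 completes the proof. ∎

No independence between subsystems is assumed. Coverage, through the Hilbert-space Azuma inequality [16] and a union bound, would give the same statement with $\log(2L/\delta)$.

The next lemma shows that local instruments can make $b_i$ negligible. Fix $\kappa\in(0,1]$ and a window length $T$ that divides $N$. Put $\Gamma_i:=(\kappa\sqrt N/8)I$ and $E_i(0):=\Gamma_i$. For $jT\le k<(j+1)T$, let
$$
r_i(k):=\frac{8\,E_i(k)^\top p_i(k)}{\kappa(N-jT)+8T},\qquad E_i(k+1):=E_i(k)-p_i(k)r_i(k)^\top, \tag{9}
$$
where $r_i(k)$ is replaced by zero if its norm exceeds $N^{-1/2}$. This is a variant of the recursion in [15]. It always meets the condition on the instruments in Theorem IV.1.

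**Lemma IV.2 (Instruments).** *Suppose that $|p_i(k)|\le1$ for all $k$, and that $\sum_{k=jT}^{(j+1)T-1}p_i(k)p_i(k)^\top\ge\kappa TI$ for every window $j$. Then (9) gives $b_i\le T/\sqrt{\kappa N}$.*

*Proof:* See Appendix III. ∎

On such data, $\Sigma^i$ is a spectral-norm ball of radius at most
$$
\frac{8\sigma_i}{\kappa\sqrt N}\Big(\sqrt{2\log(2/\delta)}+\frac{T}{\sqrt{\kappa N}}\Big),
$$
which involves only local quantities.

### B. Gaussian and heavy-tailed noise

We call the regressors *exogenous* if $(\Phi_i)_i$ is independent of $(W_i)_i$. This holds for noise that is independent over time when one transition, at a fixed time, is taken from each of $N$ independent experiments, as in [6]. We then condition on the regressors and use the least-squares sets of [1], for which
$$
\hat\Theta_i=\bar\Theta_i,\qquad\Gamma_i=(\Phi_i\Phi_i^\top)^{1/2},\qquad e_i=\sigma_i^{-1}W_i\Phi_i^\top(\Phi_i\Phi_i^\top)^{-1/2}. \tag{10}
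$$

**Theorem IV.2 (Three degrees of freedom suffice).** *Let the regressors be exogenous. Let the $w_i(k)$ be independent over $i$ and $k$, and zero-mean Gaussian with covariance $\Lambda_i\le\sigma_i^2I$. For the sets given by (10) and $t_i=t\ge\sqrt3$, the probability of $\mathsf{Err}$ obeys the bounds in (7). In particular, $\mathbb P(\mathsf{Err})\le\delta$ for*
$$
t=\sqrt3+\sqrt{2\log(1/\delta)},
$$
*for every graph and all $L$, $n_i$ and $\nu_i$.*

*Proof:* The matrix $\Phi_i^\top(\Phi_i\Phi_i^\top)^{-1/2}$ has orthonormal columns. Hence $e$ is distributed as $(C_i\xi_i)_i$, where $\xi$ is standard Gaussian and $C_i:=\sigma_i^{-1}\Lambda_i^{1/2}$ is a contraction. Let $\varrho$ be as in Lemma IV.1, and let $\varrho'$ be the margin with $H_iC_i$ in place of $H_i$. Then $\varrho'(0)=0$ and $\varrho((C_i\xi_i)_i)\le\varrho'(\xi)$. Since $\mathsf{Err}$ implies $\varrho(e)>t$, Proposition III.1(b) for $\varrho'$ gives the claim. ∎

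For $\delta=0.05$, the first bound in (7) allows $t^2=13.6$ for every network. With $\Lambda_i=\sigma_i^2I$, coverage needs $t^2\approx29.9$ for $10^4$ scalar subsystems with four regressors each, and $t^2>69$ as soon as one subsystem has $52$ regressors. At any fixed $t$, the probability of coverage decays exponentially in $L$.

The dependence on $\delta$ is optimal to first order. For the scalar system $x(k+1)=x(k)+w(k)$ with unit noise variance and $\Phi\Phi^\top=N$, stability is certified exactly when $|1+e/\sqrt N|+t/\sqrt N<1$. As $N\to\infty$ this becomes the event $e<-t$. Thus $t\ge(1-o(1))\sqrt{2\log(1/\delta)}$ is necessary as $\delta\to0$.

**Remark IV.1.** There is a version for one trajectory. Suppose that, given $\mathcal F_k$, the $w_i(k)$ are independent zero-mean Gaussian with known covariance $\sigma_i^2I$. Let $\Gamma_i$ be non-random, let the instruments satisfy $R_iR_i^\top\le I$, and let bounds $\|\Theta_i^0\|\le\theta_i$ be known. Draw independent standard Gaussian matrices $D_i$ and put
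$$
\hat\Theta_i:=\big(X_i^+R_i^\top+\sigma_iD_i(I-R_iR_i^\top)^{1/2}\big)\Gamma_i^{-1}.
$$
The tuple $\xi_i:=\sigma_i^{-1}W_iR_i^\top+D_i(I-R_iR_i^\top)^{1/2}$ is standard Gaussian. Indeed, for fixed real $Y$, the sum $\sum_i\operatorname{tr}Y_i^\top\xi_i$ consists of conditionally Gaussian martingale increments whose conditional variances add up to $\sum_i\|Y_i\|_F^2$. By Lemma IV.1, the bounds (7) apply to $\mathsf{Err}$ for $t_i=t+\theta_i\|\Gamma_i-\Phi_iR_i^\top\|/\sigma_i$.

**Theorem IV.3 (Performance from moment bounds).** *Let the regressors be exogenous and let $W_1,\dots,W_L$ be independent. Suppose that, given the regressors, the errors (10) satisfy $\mathbb E\|e_i\|^q\le1$ for all $i$, with $q\ge2$. Then $t_i=2\sqrt5\,\delta^{-1/q}$ gives $\mathbb P(\mathsf{Err})\le\delta$.*

*Proof:* Combine Lemma IV.1 for $\xi=e$, Proposition III.1(c) and Markov's inequality. ∎

The moment condition holds if $\mathbb E\|W_i\|^q\le\sigma_i^q$, which is an energy bound of the type in [1] imposed only in the mean. The noise may then be biased and coloured. For zero-mean white noise with covariance $\Lambda_i$, the condition holds with $q=2$ and $\sigma_i^2=\nu_i\operatorname{tr}\Lambda_i$.

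Under the same assumptions, coverage with $\delta\le1/2$ can require $t\ge(L/2\delta)^{1/q}$. To see this, let $\|e_i\|$ take that value with probability $2\delta/L$ and vanish otherwise.

## V. Distributed controller certification from data

Consider a distributed dynamic controller as in [1, Section V], with measurements $y_i=C_ix_i$ and a well-posed interconnection. Let $\chi$ stack the plant and controller states, and let $d=w$. Then $u$, the regressors and the performance output are known linear functions of $\chi$. The closed loop therefore has the form (4), and (5) is an LMI for the given controller.

**Proposition V.1 (Distributed control from data).** *Let the controller be computed by any method from a design data set. In the setting of Theorem IV.1, let these data be $\mathcal F_0$-measurable; they may be an earlier part of the same trajectory, and may also determine $\Gamma_i$. In the settings of Theorems IV.2 and IV.3, let them be independent of the data (2). With the radii of the respective theorem, the probability that (5) certifies a level $\gamma$ that the true closed loop does not achieve is at most $\delta$.*

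*Proof:* Conditionally on the design data, the known matrices in (4) are non-random and the assumptions of the respective theorem hold. Apply that theorem and take the expectation. ∎

Thus [1, Proposition V.1] can be used for the design, with any noise bounds, and the guarantee is supplied by the second data set. The controller need not be in the loop while that set is collected.

**Remark V.1.** The separation cannot be dropped. Let $x_i(k+1)=a_ix_i(k)+u_i(k)+w_i(k)$, where only $a_i$ is unknown and $a_i^0=0$. Take the setting of Theorem IV.2 with $\Lambda_i=\sigma_i=1$ and $\Phi_i\Phi_i^\top=N\ge(t+1)^2$, so that $\hat a_i=e_i/\sqrt N$. The controller
$$
u_i=\big(1-(t+1)/\sqrt N-\hat a_i\big)x_i
$$
always passes the stability test at radius $t$. Its true closed-loop poles are $1-(t+1+e_i)/\sqrt N$. For fixed $t$, one of them is unstable with probability tending to one as $L\to\infty$.

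## VI. Examples

Both examples use the setting of Theorem IV.2, with $n_i=1$, $\Lambda_i=\sigma_i=1$ and $\Phi_i\Phi_i^\top=NI$.

### A. Example 1: Number of samples for a stability certificate

Consider a network without inputs or outputs, on an undirected graph of degree less than $D$. Let $A^0$ be symmetric, with one eigenvalue $1-\varepsilon$, where $0<\varepsilon\le1/4$, and all others in $[-1/2,1/2]$. The unit eigenvector $v$ of the slow mode may be concentrated on one subsystem or spread over all of them.

The estimate is $\hat A=A^0+\Xi$, where $\Xi$ has independent Gaussian entries of variance $1/N$ on the sparsity pattern. If $\|\Xi\|\le1/8$, splitting along $v$ and its orthogonal complement gives
$$
\|\hat A\|\le\left\|\begin{bmatrix}1-\varepsilon+|v^\top\Xi v|&\|\Xi\|\\ \|\Xi\|&5/8\end{bmatrix}\right\|\le1-\varepsilon+|v^\top\Xi v|+8\|\Xi\|^2 .
$$
The variance of $v^\top\Xi v$ is at most $1/N$, and $\|\Xi\|\le D\max_{i,j}|\Xi_{ij}|$. Put $\rho:=t\sqrt{D/N}$. If $\|\hat A\|+\rho<1$, then (5) holds with $P=I$ and $\alpha_i=1/\rho$. With the radius of Theorem IV.2, stability is therefore certified with probability at least $1-\delta$ once
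$$
N\ge C_D\Big(\frac{\log(2/\delta)}{\varepsilon^2}+\frac{\log(2L/\delta)}{\varepsilon}\Big),
$$
where $C_D$ depends only on $D$.

For comparison, take $\lambda=1$ and $M=I-A^0$ in the proof of Lemma IV.1. Its last paragraph does not use singularity of $M$, so feasibility at radius $t$ implies $\varrho(e)>t$. Also $\varrho(0)\le\varepsilon\sqrt N$, because $A^0+\varepsilon I$ has eigenvalue one. By Proposition III.1(b), the probability of feasibility is at most $(\varepsilon^2N+3)/t^2$.

For fixed $\delta$, coverage needs $t^2\ge(2-o(1))\log L$. It thus needs $N\ge(1-o(1))\varepsilon^{-2}\log L$ to certify stability with probability $1/2$. The ratio of the two sample sizes is of order at least $\min\{\log L,1/\varepsilon\}$.

### B. Example 2: An exact test over real systems needs larger sets

One might replace (5) by an exact check that all real networks in the sets (3) achieve performance $\gamma$. This destroys the guarantee. Consider the cascade of
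$$
G_i(\lambda)=\frac{\lambda^2-1}{2\lambda^2}\cdot\frac1{\lambda-a_i},\qquad i=1,\dots,L,
$$
where the first factor is known and $|a_i|<1$. On the unit circle,
$$
|G_i(e^{\mathrm j\omega})|^2=\frac{\sin^2\omega}{(a_i-\cos\omega)^2+\sin^2\omega}.
$$
The cascade has norm one if all $a_i$ are equal, and norm less than one otherwise. Let $a_i^0=0$, so that performance $\gamma=1$ is not achieved.

The sets are the intervals $|a_i-e_i/\sqrt N|\le t/\sqrt N$. Fix $t$, and let $L\to\infty$ with $N/\log L\to\infty$. With probability tending to one, all intervals lie in $(-1,1)$ and two of them are disjoint. The exact test then wrongly certifies $\gamma=1$. At the radius of Theorem IV.2, the LMI does so with probability at most $\delta$.

## VII. Concluding remarks

We have shown, under three noise models, that structured data-based LMIs certify the $\mathcal H_\infty$ performance of a network at radii that do not depend on the number of subsystems. In the Gaussian model with exogenous regressors, the radius does not depend on any dimension. The reason is that the LMIs also exclude complex perturbations, and the resulting margin has dimension-free curvature. Example 2 shows that removing this conservatism can remove the guarantee.

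The proofs require shape matrices that do not depend on the noise in the certification data, and one non-repeated uncertainty block per subsystem. We have not treated ordinary least-squares sets from a single trajectory, or parameters shared between subsystems.

## Appendix I: Proof of Theorem III.1

If $\det M(\cdot)$ vanishes identically, then $\varrho=0$ and there is nothing to prove. Assume that it does not. In this appendix, $u_i$ and $v_i$ denote unit vectors.

For $Y\notin\mathcal Z$, put $K_i[Y]:=F_iM(Y)^{-1}H_i$. For $h$ in block $i$,
$$
\det M(Y+h)=\det M(Y)\,\det(I-hK_i[Y]). \tag{11}
$$
Consequently, if $K_i[Y]\neq0$, then
$$
Y+h\in\mathcal Z\quad\text{for some }h\text{ in block }i\text{ with }\|h\|=1/\|K_i[Y]\|. \tag{12}
$$
Multiplying all $H_i$ by $m>0$ and dividing $X$ by $m$ divides the margin by $m$. At a point with $\varrho(X)>0$ we may therefore assume that $\varrho(X)=1$.

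**Step 1: A nearest singular point.** There is a minimizer $\Delta$ in (6) whose blocks have rank at most one. Indeed, if $M(X+\Delta)x=0$ with $x\neq0$, multiply $\Delta_i$ on the right by the orthogonal projection onto the span of $F_ix$, as is standard [14]. Among such minimizers, choose one whose set $S$ of nonzero blocks is smallest.

The polynomial
$$
g(z):=\det M\big(X+(z_i\Delta_i)_i\big),\qquad z\in\mathbb C^S,
$$
is affine in each $z_i$ and vanishes at the all-ones vector $\mathbf 1$. For $i\in S$, minimality of $S$ gives $X+\Delta^{-i}\notin\mathcal Z$. Hence $\partial_ig(\mathbf 1)\ne0$.

For $i\in S$, the function $K_i(\zeta):=K_i[X+\zeta\Delta^{-i}]$ is holomorphic for $|\zeta|<1$ and near $\zeta=1$. By (12), $\|K_i(\zeta)\|\le1$ for $|\zeta|<1$, and by continuity also for $\zeta=1$. By (11), $I-\Delta_iK_i(1)$ is singular. Since both factors are contractions and $\Delta_i$ has rank one,
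$$
\Delta_i=u_iv_i^*,\qquad K_i(1)u_i=v_i,\qquad K_i(1)^*v_i=u_i .
$$

The scalar function $k_i(\zeta):=v_i^*K_i(\zeta)u_i$ is bounded by one in the unit disc, and $k_i(1)=1$. Therefore $a_i:=k_i'(1)$ is real and nonnegative. If $z_j=\zeta$ for all $j\neq i$, then (11) gives
$$
g(z)=\det M(X+\zeta\Delta^{-i})\,\big(1-z_ik_i(\zeta)\big).
$$
Differentiation at $z_i=\zeta=1$ yields $\sum_{j\neq i}\partial_jg(\mathbf 1)=a_i\,\partial_ig(\mathbf 1)$. Thus $\sum_j\partial_jg(\mathbf 1)\ne0$ and
$$
\pi_i:=\frac{\partial_ig(\mathbf 1)}{\sum_j\partial_jg(\mathbf 1)}=\frac1{1+a_i}>0,\qquad\sum_{i\in S}\pi_i=1 . \tag{13}
$$
Put $\pi_i:=0$ for $i\notin S$.

**Step 2: Proof of (i).** By (13) and the implicit function theorem, the equation $g((e^{\zeta_i+\tau})_{i\in S})=0$ defines a holomorphic function near $\zeta=0\in\mathbb C^S$,
$$
\tau(\zeta)=-\sum_i\pi_i\zeta_i+B(\zeta)+O(|\zeta|^3),
$$
where $B$ is a homogeneous quadratic polynomial. For purely imaginary $\zeta$, the corresponding point of $\mathcal Z$ has distance $e^{\operatorname{Re}\tau}$ from $X$, so $\operatorname{Re}\tau\ge0$. Hence $\operatorname{Re}B\ge0$ on imaginary vectors, and therefore $\operatorname{Re}B\le0$ on real vectors. This is a local form of the classical logarithmic convexity of domains of convergence.

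Fix $h$. Put $s:=\max_i\|h_i\|_F$, $c_i:=\operatorname{Re}u_i^*h_iv_i$ and $\bar c:=\sum_i\pi_ic_i$. For small real $\epsilon$, take
$$
\zeta_i:=\epsilon(1+\epsilon\bar c)(c_i-\bar c),\qquad z_i:=e^{\zeta_i+\tau(\zeta)} .
$$
Since $\sum_i\pi_i\zeta_i=0$, we have $\tau=O(\epsilon^2)$ and $\operatorname{Re}\tau\le O(|\epsilon|^3)$. For $i\in S$ it follows that
$$
\begin{aligned}
\|z_i\Delta_i-\epsilon h_i\|_F^2&\le1+2\zeta_i+2\zeta_i^2-2\epsilon(1+\zeta_i)c_i+\epsilon^2s^2+O(|\epsilon|^3)\\
&=1-2\epsilon\bar c+\epsilon^2s^2+O(|\epsilon|^3).
\end{aligned}
$$
In the other blocks, $X+\epsilon h$ differs from the singular point $X+(z_i\Delta_i)_i$ by $O(\epsilon)$. Undoing the normalization, we obtain
$$
\varrho(X+\epsilon h)^2\le\varrho(X)^2+\epsilon\ell(h)+\epsilon^2s^2+O(|\epsilon|^3),\qquad \ell(h):=-2\varrho(X)\sum_{i\in S}\pi_i\operatorname{Re}u_i^*h_iv_i . \tag{14}
$$
If $\varrho(X)=0$, the inequality in (14) holds with $\ell=0$ by the Lipschitz property.

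Consider the continuous function $\psi(\epsilon):=\varrho(X+\epsilon h)^2-\epsilon^2s^2$. Applying (14) at each point of the line shows that the upper second symmetric derivative of $\psi$ is everywhere nonpositive. Hence $\psi$ is concave: otherwise, subtracting an affine function and a small positive multiple of $\epsilon^2$ would produce a local minimum, which this property excludes. Concavity and (14) give $\psi(1)\le\psi(0)+\ell(h)$, which is (i).

**Step 3: Proof of (ii).** Let $h$ be in block $i$, and put $R:=\varrho(X+h)$.

Suppose first that $i\notin S$. By (12), $K_i[X+\zeta\Delta]$ is bounded for $|\zeta|<1$. Letting $\zeta\to1$ in (11) shows that $X+\Delta+h\in\mathcal Z$. Hence $R\le1$.

Now let $i\in S$ and $R>1$, and drop the index $i$. We use the matrix Schwarz–Pick inequality: if $\Psi$ is holomorphic and contractive on the unit disc, then
$$
(1-|\omega|^2)\operatorname{Re}y^*\Psi'(\omega)x\le\tfrac12\big(|x|^2-|\Psi(\omega)x|^2+|y|^2-|\Psi(\omega)^*y|^2\big). \tag{15}
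$$
For $\omega=0$, this follows by applying the contraction $\left[\begin{smallmatrix}\Psi(0)&0\\ \Psi'(0)&\Psi(0)\end{smallmatrix}\right]$ to $\operatorname{col}(x,\Psi(0)^*y)$ and pairing with $\operatorname{col}(\Psi(0)x,y)$. The general case follows by a disc automorphism.

The function $\tilde K(\zeta):=K_i[X+h+\zeta\Delta^{-i}]$ is holomorphic for $|\zeta|<R$, where $\|\tilde K\|\le1/R$ by (12). Near $\zeta=1$, the resolvent identity gives
$$
\tilde K(I-hK)=K=(I-Kh)\tilde K,\qquad K'=(I-Kh)\tilde K'(I-hK).
$$
Put $x:=u-hv$ and $y:=v-h^*u$. At $\zeta=1$ these identities read $\tilde Kx=v$, $\tilde K^*y=u$ and $y^*\tilde K'x=a$. Applying (15) to $\Psi(\omega):=R\tilde K(R\omega)$ at $\omega=1/R$ gives
$$
(R^2-1)a\le\tfrac12(|x|^2+|y|^2)-R^2 .
$$
By (13), this is
$$
\varrho(X+h)^2\le1-\pi+\tfrac\pi2\big(|u-hv|^2+|v-h^*u|^2\big)\qquad\text{whenever }\varrho(X+h)>1. \tag{16}
$$
This implies (ii), which is trivial when $R\le1$. Points with $\varrho(X)=0$ are limits of points with positive margin, and (ii) follows there along a subsequence on which the weights converge.

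**Step 4: Proof of (iii).** In this step $X$ and $h$ are real. By (i), $\varrho(X)^2-\sum_i\|X_i\|_F^2$ is concave. By Alexandrov's theorem [17, Ch. 6], for almost every $X$ there is a quadratic form $\mathcal Q$ such that
$$
\varrho(X+h)^2=\varrho(X)^2+\ell(h)+\mathcal Q(h)+o(\|h\|^2).
$$
The linear term must be the one in (14). Moreover, the distributional Laplacian is $2\operatorname{tr}\mathcal Q$ plus a nonpositive singular measure. The real points of $\mathcal Z$ form a null set. It thus suffices to show, when $\varrho(X)=1$, that the trace of $\mathcal Q$ on block $i$ is at most $3\pi_i$.

For $i\notin S$ this follows from Step 3. Fix $i\in S$, drop the index, write $K:=K(1)$, and let $h$ range over block $i$. Define
$$
\eta(h):=u^*hv,\qquad\beta(h):=|(I-uu^*)hv|^2+|(I-vv^*)h^*u|^2,
$$
so that $|\eta|^2+\beta\le\|h\|_F^2$. We bound $\mathcal Q$ in two ways.

If $\operatorname{Re}\eta(h)\neq0$, then $\varrho(X+\epsilon h)>1$ for small $\epsilon$ of one sign. The linear terms on both sides of (16) agree, so
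$$
\mathcal Q(h)\le\pi\big(|\eta(h)|^2+\beta(h)/2\big). \tag{17}
$$

If $\operatorname{Re}\eta(h)=0$, put $K_\epsilon(\zeta):=K_i[X+\epsilon h+\zeta\Delta^{-i}]$ and
$$
U(h):=\tfrac12\big(|Khv|^2+|K^*h^*u|^2\big)+2\operatorname{Re}u^*hKhv .
$$
We have $K_\epsilon(1)=K+\epsilon KhK+\epsilon^2KhKhK+O(|\epsilon|^3)$. For real $\zeta=1+O(\epsilon^2)$, therefore,
$$
\|K_\epsilon(\zeta)\|^2\ge\tfrac12\big(|K_\epsilon(\zeta)u|^2+|K_\epsilon(\zeta)^*v|^2\big)=1+2a(\zeta-1)+\epsilon^2U(h)+O(|\epsilon|^3).
$$
Choose $\zeta=1-\pi U(h)\epsilon^2/2$. Since $1-a\pi=\pi$, the right side is $1+\pi U(h)\epsilon^2+O(|\epsilon|^3)$. By (12), $\varrho(X+\epsilon h)^2\le\max\{\zeta^2,\|K_\epsilon(\zeta)\|^{-2}\}$. Hence
$$
\mathcal Q(h)\le-\pi U(h). \tag{18}
$$

It remains to add these bounds, with $U$ regarded as a quadratic form on the whole block. Write $K=vu^*+K_0$, where $K_0u=0$, $v^*K_0=0$ and $\|K_0\|\le1$. Then
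$$
\begin{aligned}
U(h)&=|\eta|^2+2\operatorname{Re}(\eta^2)+\tfrac12\big(|K_0hv|^2+|K_0^*h^*u|^2\big)+2\operatorname{Re}u^*hK_0hv\\
&\le|\eta|^2+2\operatorname{Re}(\eta^2)+\tfrac32\beta .
\end{aligned} \tag{19}
$$
Summing over the real matrix units $h$ gives
$$
\sum|\eta|^2=1,\qquad\sum\eta^2=\overline{u^\top u}\;v^\top v=:\theta,\qquad\sum hK_0h=K_0^\top ,
$$
and both $\sum|K_0hv|^2$ and $\sum|K_0^*h^*u|^2$ equal $\|K_0\|_F^2$. Put $r:=\sum(\operatorname{Re}\eta)^2=(1+\operatorname{Re}\theta)/2$.

Since $K_0=(I-vv^*)K_0(I-uu^*)$, we have $|u^*K_0^\top v|\le c\|K_0\|_F$, where
$$
c:=\sqrt{(1-|u^\top u|^2)(1-|v^\top v|^2)}\le1-|\theta|\le\min\{1,2r\}.
$$
Thus $c^2\le2r$, and the equality in (19) gives
$$
\operatorname{tr}U\ge1+2(2r-1)+\|K_0\|_F^2-2c\|K_0\|_F\ge4r-1-c^2\ge2r-1 .
$$

If $r=0$, then (18) applies to every $h$, and $\operatorname{tr}\mathcal Q\le\pi$. Otherwise, let $h_0$ be a Frobenius-unit normal of the hyperplane $\{\operatorname{Re}\eta=0\}$. Then $(\operatorname{Re}\eta(h_0))^2=r$ and $\beta(h_0)\le1-r$. Use (17) for $h_0$, (18) on the hyperplane, and then (19):
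$$
\begin{aligned}
\operatorname{tr}\mathcal Q/\pi&\le-\operatorname{tr}U+U(h_0)+|\eta(h_0)|^2+\beta(h_0)/2\\
&\le(1-2r)+4r+2\beta(h_0)\le3 .
\end{aligned}
$$
This proves (iii). ∎

## Appendix II: Proof of Proposition III.1

**(a)** We use the hyperbolic cosine, as Pinelis [16] does for smooth norms. Condition on $\mathcal F_k$. Let $X$ be the sum of the earlier increments and let $m:=\varrho(X)$. By Theorem III.1(i),
$$
\varrho(X+h(k))^2\le m^2+s_k^2+\ell(h(k)).
$$
The right side lies in $[(m-s_k)^2,(m+s_k)^2]$, and its conditional mean is the midpoint of this interval. The function $y\mapsto\cosh(t\sqrt y)$ is convex and increasing on $[0,\infty)$. Hence
$$
\mathbb E\big[\cosh(t\varrho(X+h(k)))\mid\mathcal F_k\big]\le\cosh(tm)\cosh(ts_k)\le\cosh(tm)\,e^{t^2s_k^2/2}.
$$
So $\cosh\big(t\varrho(\sum_{j<k}h(j))\big)\exp\big(-\tfrac{t^2}2\sum_{j<k}s_j^2\big)$ is a supermartingale that starts at one. It follows that $\mathbb E\cosh(t\varrho(\xi))\le e^{t^2/2}$. Markov's inequality gives the bound $e^{t^2/2}/\cosh(t^2)\le2e^{-t^2/2}$.

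**(b)** Let $V$ be the convolution of $\varrho^2$, on real tuples, with a smooth compactly supported probability density. By Theorem III.1(iii), the Laplacian of $V$ is at most $6$. Since $|\nabla\varrho^2|\le2\varrho$ almost everywhere, Jensen's inequality gives $|\nabla V|^2\le4V$.

Fix $0\le\theta<1/2$. For $s\in[0,1]$, put
$$
c_s:=1-2\theta(1-s),\qquad f(s,X):=c_s^{-3/2}\exp\big(\theta V(X)/c_s\big).
$$
Then $\partial_sf=-(3\theta/c_s+2\theta^2V/c_s^2)f$, while half the Laplacian of $f$ is at most $(3\theta/c_s+2\theta^2V/c_s^2)f$. For a standard Brownian motion $\xi_s$, Itô's formula shows that $f(s,\xi_s)$ is a nonnegative local supermartingale. The same is true of $V(\xi_s)+3(1-s)$. Both are therefore supermartingales.

Let the density shrink to a point mass. Fatou's lemma gives $\mathbb E\varrho(\xi)^2\le\varrho(0)^2+3$ and, if $\varrho(0)=0$,
$$
\mathbb Ee^{\theta\varrho(\xi)^2}\le(1-2\theta)^{-3/2}.
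$$
Markov's inequality with $\theta=(1-3/t^2)/2$ gives the first bound in (7). The second follows from $\log x\le x-1$ at $x=t/\sqrt3$.

**(c)** Let $\xi_i':=\xi_i$ if $\|\xi_i\|>\sqrt5$, and $\xi_i':=0$ otherwise. Then $\varrho(\xi)\le\sqrt5+\varrho(\xi')$ and $\mathbb P(\xi_i'\neq0)\le1/5$. Form $X(s)$ by keeping each block of $\xi'$ independently with probability $s$. The function $f(s):=\mathbb E\varrho(X(s))^q$ is a polynomial with $f(0)=0$. As in the Margulis–Russo formula,
$$
f'(s)=\sum_i\mathbb E\big[\varrho(Y^i+\xi_i')^q-\varrho(Y^i)^q\big],\qquad Y^i:=X(s)^{-i}.
$$

Let $\pi_i(Y)$ be the smallest nonnegative weight for which Theorem III.1(ii) holds at $Y$. It is a supremum of continuous functions of $Y$, hence measurable, and $\sum_i\pi_i(Y)\le1$. By convexity of $y\mapsto y^{q/2}$, for $h$ in block $i$ with $h=0$ or $\|h\|>\sqrt5$,
$$
\varrho(Y+h)^q-\varrho(Y)^q\le\pi_i(Y)\,\|h\|^q\big(1+\varrho(Y)/\sqrt5\big)^q .
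$$
The block $\xi_i'$ is independent of $Y^i$, and $\mathbb E\|\xi_i'\|^q\le1$. The event $X_i(s)=0$, on which $X(s)=Y^i$, is also independent of $Y^i$ and has probability at least $4/5$. Using these facts and then Minkowski's inequality,
$$
f'(s)\le\tfrac54\,\mathbb E\Big[\sum_i\pi_i(X(s))\big(1+\varrho(X(s))/\sqrt5\big)^q\Big]\le\tfrac54\big(1+f(s)^{1/q}/\sqrt5\big)^q .
$$
Let $m:=\max_{s\in[0,1]}f(s)^{1/q}$. Integration and $q\ge2$ give $m\le\tfrac{\sqrt5}2(1+m/\sqrt5)$, so $m\le\sqrt5$. Hence $(\mathbb E\varrho(\xi)^q)^{1/q}\le2\sqrt5$. ∎

## Appendix III: Proof of Lemma IV.2

Drop the index $i$. For $0\le j\le N/T$, put $s_j:=8/(\kappa(N-jT)+8T)$, so that $s_j\le1/T$.

We first make the usual persistency-of-excitation estimate on window $j$. Write $s=s_j$, let $p_0,\dots,p_{T-1}$ be the regressors in the window, and let $v_{k+1}=(I-sp_kp_k^\top)v_k$ with $|v_0|=1$. Then
$$
c^2:=1-|v_T|^2\ge\sum_ks(p_k^\top v_k)^2,\qquad|v_k-v_0|\le\sqrt{sT}\,c\le c .
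$$
By the triangle inequality,
$$
\sqrt{s\kappa T}\le\Big(\sum_ks(p_k^\top v_0)^2\Big)^{1/2}\le c+\sqrt{sT}\,c\le2c .
$$
The product of the factors $I-s_jp_kp_k^\top$ over the window therefore has norm at most $1-s_j\kappa T/8=s_j/s_{j+1}$. Each factor is a contraction.

Initially, $s_0\|E(0)\|\le N^{-1/2}$. Suppose that $s_j\|E(jT)\|\le N^{-1/2}$. Then no instrument in window $j$ is replaced by zero, and the estimate above gives the same inequality for $j+1$. At $j=N/T$ we obtain
$$
\|\Gamma-\Phi R^\top\|=\|E(N)\|\le T/\sqrt N .
$$
Since $\Phi\Phi^\top\ge\kappa NI$, (8) gives $b\le T/\sqrt{\kappa N}$. ∎
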